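# Almost-Global Convergence of a Natural Gradient Flow for Generic Linear Quadratic Gaussian Control

Claude

*Autonomous unpublished manuscript*

Abstract— **Direct policy search for linear quadratic Gaussian (LQG) control faces two obstacles: the cost has suboptimal stationary points, and it is not coercive. Keivan, Seiler, Dullerud and Hu overcame both for one first-order example, by keeping the controller controllable and building an invariant set for the gradient flow. This paper carries out that program for multivariable plants of any order, with positive definite weights and noise intensities. We leave the cost unchanged and follow its gradient in a metric that measures the mean-square change of the closed-loop signals. This flow conserves the covariance of the controller state. Started from any controllable stabilizing controller, it remains stabilizing for all time. For problem data outside a proper algebraic set, every such trajectory converges exponentially to a stabilizing stationary controller, and almost every one converges to a local minimizer. That minimizer is globally optimal when the controller order is at least the plant order. No regularization, perturbation or extra controller state is needed. The main step is a one-sided gradient dominance inequality which, for the same generic data, remains valid as closed-loop poles tend to the imaginary axis or to infinity.**

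## I. INTRODUCTION

Direct policy search improves a controller by descending the closed-loop cost in the controller's own parameters [1]. For the linear quadratic regulator (LQR), global convergence follows from coercivity and gradient dominance [2], [3]. In state-feedback mixed $\mathcal H_2/\mathcal H_\infty$ design coercivity fails, but natural gradient updates preserve feasibility by themselves [4]. The LQG problem has resisted both arguments, although its landscape is now well studied [5]–[8]. In particular, minimal stationary controllers of full order are optimal [5], and Zheng and Tang recently proved that all full-order local minima are global [8]. These facts do not show that a descent trajectory stays stabilizing or has a limit. Indeed, for non-coercive LQR costs the Euclidean gradient flow can lose stability in finite time [9]. Existing convergence guarantees for general partially observed plants are local [10], concern a regularized estimation problem [11], or search over input–output histories [12], [13] or an infinite-dimensional space of transfer functions [14].

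Keivan, Seiler, Dullerud and Hu [15] obtained a global result for the unmodified cost and a state-space controller, in one example with a scalar plant. They forced the controller to be controllable, and enclosed each trajectory in a compact invariant region of the plane. Their work raises the question of whether controllability and invariance can replace coercivity in general.

We show that they can, for generic data and a suitable metric on the controllable controllers. Assume positive definite weights and noise intensities. For controllers of any fixed order, the resulting natural gradient flow has the following properties (Theorem 3).

1. For all data, the flow from any controllable stabilizing controller exists for all time and stays stabilizing.
2. For generic data, every such trajectory converges exponentially to a stabilizing stationary controller.
3. For generic data and almost every stabilizing initial controller, the limit is a local minimizer. It is globally optimal if the controller order is at least the plant order.

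To our knowledge, this is the first almost-global convergence theorem for a gradient flow of the unmodified LQG cost over full-order state-space controllers, beyond the example of [15]. It makes no claim about the Euclidean flow, and its rates are not explicit.

The proof rests on two landscape results. Theorem 1 shows that a local gradient dominance condition at stationary points extends to the non-compact ends of the sublevel sets. Consequently a trajectory cannot stall while its poles approach the stability boundary. Theorem 2 shows that the local condition holds for generic data, even at unobservable stationary controllers.

## II. BACKGROUND AND PROBLEM FORMULATION

### A. Background: Policy Optimization for LQG

Consider the plant and cost
$$\dot x=Ax+Bu+w,\qquad y=Cx+v,\qquad J=\lim_{T\to\infty}\frac1T\,\mathbb E\int_0^T(x^\top Qx+u^\top Ru)\,dt,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $w,v$ are independent white Gaussian noises with intensities $W,V$. Throughout, $(A,B)$ is controllable, $(C,A)$ is observable, and $Q,R,W,V\succ0$. After rescaling $u$ and $y$ we take $R=I$ and $V=I$. The optimal LQG cost is denoted by $J^\star$, and the Frobenius norm by $|\cdot|$.

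A controller $K=(A_K,B_K,C_K)$ of order $q$ is the system $\dot\xi=A_K\xi+B_Ky$, $u=C_K\xi$. The closed loop has state $z=(x,\xi)$, output $\zeta=(Q^{1/2}x,u)$, and matrices
$$\mathbf A=\begin{bmatrix}A&BC_K\\B_KC&A_K\end{bmatrix},\qquad \mathbf B=\begin{bmatrix}W^{1/2}&0\\0&B_K\end{bmatrix},\qquad \mathbf C=\begin{bmatrix}Q^{1/2}&0\\0&C_K\end{bmatrix}.$$
Let $\mathcal K_q$ be the set of $K$ with $\mathbf A$ Hurwitz. Let $\mathcal C_q\subset\mathcal K_q$ be the open, full-measure subset on which $(A_K,B_K)$ is controllable. The set $\mathcal C_0$ consists of the zero controller if $A$ is Hurwitz, and is empty otherwise.

On $\mathcal K_q$ we have $J=\operatorname{tr}(\mathbf CX\mathbf C^\top)=\operatorname{tr}(\mathbf B^\top Y\mathbf B)$, where
$$\mathbf AX+X\mathbf A^\top+\mathbf B\mathbf B^\top=0,\tag{2}$$
$$\mathbf A^\top Y+Y\mathbf A+\mathbf C^\top\mathbf C=0.\tag{3}$$
With blocks indexed by $x$ and $\xi$, the Euclidean gradient is [5]
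$$\begin{aligned}\tfrac12\nabla_{A_K}J&=(YX)_{\xi\xi},\\ \tfrac12\nabla_{B_K}J&=Y_{\xi\xi}B_K+(YX)_{\xi x}C^\top,\\ \tfrac12\nabla_{C_K}J&=C_KX_{\xi\xi}+B^\top(YX)_{x\xi}.\end{aligned}\tag{4}$$
Since $W\succ0$, the Popov–Belevitch–Hautus test shows that the conditions $K\in\mathcal C_q$, $X\succ0$ and $X_{\xi\xi}\succ0$ are equivalent on $\mathcal K_q$. Since $Q\succ0$, the kernel of $Y$ consists of the vectors $(0,\xi)$ with $\xi$ in the unobservable subspace of $(C_K,A_K)$.

We use the following known results.

**Fact 1:** A minimal stationary controller in $\mathcal K_n$ has cost $J^\star$ [5, Theorem 6]. For any $q\ge1$, a non-minimal local minimizer of $J$ on $\mathcal K_q$ has cost $J^\star$ [8, Theorem 3.1].

For $q>n$ no stationary controller is minimal, because $Y_{\xi\xi}X_{\xi\xi}=-Y_{\xi x}X_{x\xi}$ has rank at most $n$. Hence for every $q\ge n$, all local minimizers on $\mathcal K_q$ have cost $J^\star$.

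### B. Problem Statement: A Natural Gradient Flow on Controllable Policies

We identify each closed-loop signal with its impulse response from the normalized noise. Thus $z(t)=e^{\mathbf At}\mathbf B$, and each component (row) of $z$ lies in $\mathcal H=L^2([0,\infty);\mathbb R^{1\times(n+p)})$. The stationary covariance of two signals is $\mathbb E[fg^\top]=\int_0^\infty fg^\top dt$. We write $\langle f,g\rangle$ for its trace and $\|\cdot\|$ for the associated norm. Then $X=\mathbb E[zz^\top]$ and $J=\|\zeta\|^2$.

Given a direction $\Delta$ in parameter space, let $\delta\zeta$ and $\delta\xi$ be the derivatives of $\zeta$ and $\xi$ along $\Delta$. Define
$$\|\Delta\|_K^2:=\|\delta\zeta\|^2+\|\delta\xi\|^2.\tag{5}$$
This is a Riemannian metric on $\mathcal C_q$. Indeed, $\|\Delta\|_K=0$ gives $\delta z=0$, hence $\delta\mathbf B=0$, $(\delta\mathbf A)z=0$ and $(\delta\mathbf C)z=0$. Since $X\succ0$, this forces $\Delta=0$. The Gram matrix $\mathcal G(K)$ of (5) is obtained from Lyapunov equations and is rational in $K$. We study the flow
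$$\frac{dK}{d\tau}=-\operatorname{grad}J(K):=-\mathcal G(K)^{-1}\nabla J(K).\tag{6}$$

This is a natural gradient flow in the Riemannian sense of [16]. The first term of (5) is the Gauss–Newton metric. The second is a closed-loop version of the structural damping that Martens and Sutskever introduced for recurrent networks [17]. Unlike the metric of [10], which is defined on minimal controllers, (5) remains nondegenerate at unobservable controllers.

## III. OPTIMIZATION LANDSCAPE

In this section we study the sets
$$\mathcal S_\beta=\{K\in\mathcal C_q:\ J(K)\le\beta,\ \ \beta^{-1}I\preceq X_{\xi\xi}\preceq\beta I\},$$
which will turn out to be invariant under (6). They need not be compact. For instance, after rescaling $\xi$, the sequence in [15, Lemma 1] approaches marginal stability inside one of them.

### A. How Compactness Is Lost

**Lemma 1:** There are $e\in\mathcal H^n$ and $\Sigma\succ0$, independent of $K$, such that $\mathbb E[xe^\top]=\Sigma$ and $\mathbb E[\xi e^\top]=0$ for every stabilizing $K$. Moreover, $X$, $X^{-1}$ and $C_K$ are bounded on $\mathcal S_\beta$.

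*Proof:* Let $\Sigma\succ0$ be the stabilizing solution of $A\Sigma+\Sigma A^\top-\Sigma C^\top C\Sigma+W=0$, and put $L=\Sigma C^\top$. Let $e(t)=\exp((A-LC)t)[W^{1/2},-L]$ be the Kalman filter error. Then $Z=\mathbb E[ze^\top]$ is the unique solution of
$$\mathbf AZ+Z(A-LC)^\top+\begin{bmatrix}W\\-B_KL^\top\end{bmatrix}=0,$$
and $Z=\left[\begin{smallmatrix}\Sigma\\0\end{smallmatrix}\right]$ solves this equation.

The bounds on $X$ and $C_K$ follow from $J=\operatorname{tr}(QX_{xx})+\operatorname{tr}(C_KX_{\xi\xi}C_K^\top)$. Now suppose that $b_1^\top x+b_2^\top\xi$ has norm one. Pairing it with $e$ bounds $b_1$, and then $X_{\xi\xi}\succeq\beta^{-1}I$ bounds $b_2$. Hence $X^{-1}$ is bounded. ■

We next show that the modes responsible for non-compactness form a Luenberger observer [18] inside the controller. Let $q=r+k$. An *observer* of order $k$ is a triple $O=(\Lambda,B_2,N)$ with $\Lambda\in\mathbb R^{k\times k}$ Hurwitz and $NA-\Lambda N=B_2C$. Given $O$, a controller $\theta=(A_{11},B_1,C_1)$ of order $r$, and a coupling $c=(A_{12},C_2)$, let $K_O(\theta,c)$ be the controller
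$$\dot\xi_1=A_{11}\xi_1+A_{12}\xi_2+B_1y,\qquad \dot\xi_2=\Lambda\xi_2+B_2y+NBu,\qquad u=C_1\xi_1+C_2\xi_2.\tag{7}$$
The observer error $\eta=\xi_2-Nx$ obeys $\dot\eta=\Lambda\eta+B_2v-Nw$, so it does not depend on $(\theta,c)$. Put
$$z_1=(x,\xi_1),\qquad E=\begin{bmatrix}BC_2\\A_{12}\end{bmatrix},\qquad D=\begin{bmatrix}0\\C_2\end{bmatrix},\qquad \hat N=[N,\,0].$$
In terms of impulse responses,
$$\dot z_1=(\mathbf A(\theta)+E\hat N)z_1+E\eta,\quad z_1(0)=\mathbf B(\theta),\qquad \zeta=(\mathbf C(\theta)+D\hat N)z_1+D\eta.\tag{8}$$
For stabilizing $\theta$, let $\Phi(\theta,c)$ be the stable filter $D+\mathbf C(\theta)(sI-\mathbf A(\theta))^{-1}E$, acting on impulse responses by convolution. It is linear in $c$.

**Lemma 2 (Splitting):** Every sequence in $\mathcal S_\beta$ has a subsequence $K_j$ with the following form. There are fixed $r,k\ge0$ with $r+k=q$, and changes of controller coordinates $T_j$ with $T_j$ and $T_j^{-1}$ bounded, which transform $K_j$ into $K_{O_j}(\theta_j,c_j)$, where

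(i) $\theta_j\to\theta_*\in\mathcal C_r$, $N_j\to0$, and $c_j$ is bounded;

(ii) $\mathbb E[\eta_j\eta_j^\top]=I_k$ and $\eta_j\to0$ weakly;

(iii) $\|\Phi(\theta_j,c_j)\eta_j\|^2\ge\kappa|c_j|^2$ for a constant $\kappa>0$.

*Proof:* We pass to subsequences freely and often omit the index $j$.

*Step 1: Separating the poles.* We may assume that each closed-loop eigenvalue converges on the Riemann sphere. Factor the characteristic polynomial as $\chi_j^0\chi_j^1$. Here $\chi_j^0$ collects the eigenvalues whose limits are finite and have negative real part, and $\chi_j^1$ collects the other $k$. For large $j$ the two factors are real and coprime. Let $\mathcal E_j^i\subset\mathcal H$ be the solution space of $\chi_j^i(d/dt)f=0$. These spaces have two properties.

(a) *A bounded sequence $f_j\in\mathcal E_j^0$ is precompact, and $f_j(0)$ and $\dot f_j$ are bounded.* This holds because $\chi_j^0$ converges to a Hurwitz polynomial, so the norm on $\mathcal E_j^0$ is uniformly equivalent to the norm of the initial data.

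(b) *A bounded sequence $f_j\in\mathcal E_j^1$ tends to zero weakly.* To see this, put $\Theta_j(s)=\chi_j^1(-s)/\chi_j^1(s)$. The Laplace transform $\hat f_j$ is orthogonal to $\Theta_jH^2$ in the Hardy space $H^2$. The reproducing kernel of this orthogonal complement gives
$$|\hat f_j(s)|^2\le\frac{1-|\Theta_j(s)|^2}{2s}\,\|f_j\|^2,\qquad s>0.$$
Every root of $\chi_j^1$ tends to the imaginary axis or to infinity, so $|\Theta_j(s)|\to1$. The functions $e^{-st}$, $s>0$, span a dense subspace of $L^2[0,\infty)$, which proves (b).

By (a) and (b), the two spaces are asymptotically orthogonal. The projection $\pi$ of $\mathcal E_j^0\oplus\mathcal E_j^1$ onto $\mathcal E_j^1$ along $\mathcal E_j^0$ is therefore uniformly bounded.

*Step 2: Choosing coordinates.* The $n+q$ components of $z$ are linearly independent, and $d/dt$ acts on their span through $\mathbf A$. This span is thus invariant under $\pi$ and meets $\mathcal E_j^1$ in a space of dimension $k$. Let $\eta$ be an orthonormal basis of that space. Then (ii) holds, and $\dot\eta=\Lambda\eta$ for a matrix $\Lambda$ with characteristic polynomial $\chi_j^1$.

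Write $\eta=\xi_2-Nx$, where the components of $\xi_2$ are combinations of those of $\xi$. Lemma 1 gives $N\Sigma=-\mathbb E[\eta e^\top]\to0$, so $N\to0$. Write $\pi x=H\eta$, where $H$ is bounded. Since $\pi\xi_2=(I+NH)\eta$, the map $\pi$ sends the span of $\xi$ onto the span of $\eta$. In particular $k\le q$.

Let $\xi_1$ be an orthonormal basis of the kernel of this map, which lies in $\mathcal E_j^0$ and has dimension $r=q-k$. The covariance of $(\xi_1,\xi_2)=:T_j\xi$ tends to $I$, so $T_j$ and $T_j^{-1}$ are bounded. Moreover,
$$\dot\xi_2=\Lambda\eta+N\dot x=(NA-\Lambda N)x+\Lambda\xi_2+NBu.$$
Comparing coefficients of the independent components of $z$ shows that the transformed controller has the form (7), with $B_2C=NA-\Lambda N$.

*Step 3: Proof of (i).* By (a), both $\xi_1(0)=[0,B_1]$ and
$$\dot\xi_1=B_1Cx+A_{11}\xi_1+A_{12}\xi_2\tag{9}$$
are bounded. Lemma 1 then shows that $\theta_j$ and $c_j$ are bounded, and we may assume that they converge.

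By (8), the matrix $\mathbf A(\theta_j)+E\hat N$ has characteristic polynomial $\chi_j^0$. Its limit $\mathbf A(\theta_*)$ is therefore Hurwitz. By (8) and (ii), $z_1$ converges weakly to the closed-loop state of $\theta_*$. For $\xi_1$ the convergence is strong, by (a). The controller state of $\theta_*$ thus has covariance $I$, so $\theta_*\in\mathcal C_r$.

*Step 4: Proof of (iii).* We have $\pi\zeta=(Q^{1/2}H\eta,\ C_2(I+NH)\eta)$. Applying $\pi$ to (9) gives $B_1CH+A_{12}(I+NH)=0$. Together these show that $|c|=O(\|\pi\zeta\|)$. On the other hand, (8) gives
$$\zeta=\zeta^0+\Phi(\theta,c)\eta+O(|N||c|),$$
where the free response $\zeta^0$ has components in $\mathcal E_j^0$. Since $\pi\zeta=\pi(\zeta-\zeta^0)$, we obtain $|c|=O(\|\Phi(\theta,c)\eta\|+|N||c|)$. As $N\to0$, (iii) follows. ■

### B. Gradient Dominance from Above

The following condition is local. It involves only controllers in the interior of the stabilizing sets.

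**Definition 1:** The data are *$q$-regular* if, for each $1\le r\le q$ and each stationary $K_*\in\mathcal C_r$, there is a constant $b>0$ such that
$$J(K)-J(K_*)\le b\,|\nabla J(K)|^2\qquad\text{for all }K\in\mathcal C_r\text{ near }K_*.\tag{10}$$

Inequality (10) says nothing where $J(K)\le J(K_*)$, and it allows saddle points. We now extend it to the non-compact sets $\mathcal S_\beta$.

**Theorem 1:** Suppose that the data are $q$-regular. For all $\beta>0$ and $\gamma\in\mathbb R$ there are $\mu,\epsilon_0>0$ such that
$$\|\operatorname{grad}J(K)\|_K^2\ge\mu\,(J(K)-\gamma)\quad\text{whenever }K\in\mathcal S_\beta\text{ and }\gamma<J(K)<\gamma+\epsilon_0.\tag{11}$$

*Proof:* Otherwise there are $K_j\in\mathcal S_\beta$ with $0<J(K_j)-\gamma\to0$ for which $g_j:=\|\operatorname{grad}J(K_j)\|_{K_j}$ satisfies
$$g_j^2=o(J(K_j)-\gamma).\tag{12}$$
Apply Lemma 2, freeze the observer, and set $\varphi_j(\theta,c)=J(K_{O_j}(\theta,c))$. Let $\mathcal U$ be the product of a closed ball about $\theta_*$ in $\mathcal C_r$ and a closed ball about $0$ whose interior contains all $c_j$.

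For large $j$, system (8) is stable on $\mathcal U$. Its free response (in $L^2$) and its filter from $\eta$ (in $H^\infty$) depend smoothly on $(\theta,c,N)$. Since $\|\eta_j\|^2=k$, the derivatives of $\zeta$, $\xi_1$ and $\xi_2=\eta_j+N_jx$ with respect to $(\theta,c)$ are bounded uniformly in $j$. As $T_j^{-1}$ is bounded, unit variations of $(\theta,c)$ have bounded norm in the metric (5). Hence
$$|\nabla\varphi_j(\theta_j,c_j)|=O(g_j).\tag{13}$$

The same smoothness gives $\zeta=\zeta(\theta)+\Phi(\theta,c)\eta_j+O(|N_j|)$ in $C^2(\mathcal U)$, with an error that vanishes at $c=0$. Consider the cross term $\langle\Phi(\theta,c)^*\zeta(\theta),\eta_j\rangle$ in $\|\zeta\|^2$. It tends to zero in $C^2(\mathcal U)$, because $\Phi^*\zeta(\theta)$ and its derivatives range over compact sets, on which weak convergence is uniform. Therefore
$$\varphi_j(\theta,c)=J(\theta)+\|\Phi(\theta,c)\eta_j\|^2+\rho_j(\theta,c),\qquad \rho_j(\theta,0)=0,\quad \|\rho_j\|_{C^2(\mathcal U)}\to0.\tag{14}$$

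From now on all functions are evaluated at $(\theta_j,c_j)$. The middle term of (14) is a quadratic form in $c$, so
$$c_j\cdot\nabla_c\varphi_j=2\|\Phi\eta_j\|^2+c_j\cdot\nabla_c\rho_j.\tag{15}$$
By (13) and Lemma 2(iii), $2\kappa|c_j|^2\le o(1)|c_j|$. Thus $c_j\to0$. Differentiating (14) in $\theta$ and using $\nabla_\theta\rho_j(\theta,0)=0$ now gives
$$|\nabla J(\theta_j)|=O(g_j)+o(|c_j|).$$
It follows that $\theta_*$ is stationary, and (14) shows that $J(\theta_*)=\gamma$. By (10),
$$J(\theta_j)-\gamma\le O(g_j^2)+o(|c_j|^2).$$
If $r=0$, this inequality is trivial.

Taylor expansion from $c_j$ to $0$ gives $\rho_j=c_j\cdot\nabla_c\rho_j+o(|c_j|^2)$. Substituting this and (15) into (14), we find
$$\begin{aligned}J(K_j)-\gamma&=J(\theta_j)-\gamma+c_j\cdot\nabla_c\varphi_j-\|\Phi\eta_j\|^2+o(|c_j|^2)\\&\le O(g_j^2)+O(g_j|c_j|)-\tfrac\kappa2|c_j|^2\ \le\ O(g_j^2).\end{aligned}$$
This contradicts (12). ■

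### C. Regularity Is Generic

Fix $B$ and regard $a=(A,C,Q,W)$ as a parameter. The gradient of the cost with respect to $a$ is
$$M(K):=\nabla_aJ=\big(2(YX)_{xx},\ \ 2B_K^\top(YX)_{\xi x},\ \ X_{xx},\ \ Y_{xx}\big).$$
Stationary controllers need not be isolated, even modulo similarity, so we do not attempt to prove that the Hessian is nonsingular. We first show that $\nabla J$ generically controls $M$, and then deduce (10) from the structure of LQG. The first step is a form of Teissier's idealistic Bertini theorem [19].

Besides standard semialgebraic geometry [20], we use the Puiseux theorem with parameters [21] in the following form. If $f$ is a bounded semialgebraic map on $U\times(0,1)$, with $U$ open and nonempty, then there are a nonempty open $U'\subset U$, a number $t_0>0$ and an integer $\nu\ge1$ such that $f(a,t^\nu)$ extends analytically from $U'\times(0,t_0)$ to $U'\times(-t_0,t_0)$.

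**Lemma 3:** Fix $q$. For all $a$ outside the zero set of a nonzero polynomial, every stationary $K_*\in\mathcal C_q$ satisfies
$$|M(K)-M(K_*)|=O(|\nabla J(K)|)\qquad\text{as }K\to K_*.\tag{16}$$

*Proof:* The cost is rational in $(K,a)$ on an open semialgebraic set. The set of $a$ for which (16) fails at some stationary point is therefore semialgebraic, and it suffices to show that it has empty interior.

Suppose that it contains an open set $U\ne\emptyset$. Semialgebraic choice provides stationary points $K_*(a)$ and controllers $K(a,t)$, $0<t<1$, such that
$$|K(a,t)-K_*(a)|<t,\qquad |\mathsf g(a,t)|<t\,|\mathsf m(a,t)|,\tag{17}$$
where $\mathsf g=\nabla J(K(a,t))$ and $\mathsf m=M(K(a,t))-M(K_*(a))$, both computed with data $a$. Shrink $U$ so that $K_*(a)$ is bounded. After shrinking it again and replacing $t$ by $t^\nu$, which preserves (17), we may assume that $K(a,t)$ is analytic across $t=0$, with $K(a,0)=K_*(a)$.

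Put $h(a,t)=J(K(a,t))-J(K_*(a))$. Since $K_*(a)$ is stationary,
$$h(a,0)=0,\qquad \partial_th=\mathsf g\cdot\partial_tK,\qquad \nabla_ah=\mathsf m+(\partial_aK)^\top\mathsf g.$$
Any power of $t$ that divides $\mathsf g$ therefore divides $h$, $\nabla_ah$ and $\mathsf m$. If $\mathsf g\equiv0$ then $\mathsf m\equiv0$, contrary to (17). Otherwise take the largest such power, and a point $a$ at which its coefficient in $\mathsf g$ is nonzero. At that point $|\mathsf m|=O(|\mathsf g|)$ as $t\to0$, again contrary to (17). ■

For the next two lemmas, fix a stationary $K_*\in\mathcal C_q$ satisfying (16) and a sequence $K=K_j\to K_*$. Put $\varepsilon=|\nabla J(K)|$, and write $Z\approx Z'$ for $Z-Z'=O(\varepsilon)$. A subscript $*$ denotes the value at $K_*$.

Both $J$ and $M$ are invariant under changes of controller coordinates. Changes that converge to an invertible limit alter $\varepsilon$ by at most a constant factor. After passing to a subsequence and transforming $K_*$ accordingly, we may thus assume that $X_{\xi\xi}=I$ and that $Y_{\xi\xi}$ is diagonal with nonincreasing entries. Now let $r$ be the rank of $Y_{\xi\xi}$ at $K_*$, and split $\xi=(\xi_1,\xi_2)$ after its first $r$ components. Write
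$$X=\begin{bmatrix}X_0&G_1&G_2\\G_1^\top&X_1&0\\G_2^\top&0&I\end{bmatrix},\qquad Y=\begin{bmatrix}Y_0&P_1&P_2\\P_1^\top&Y_1&0\\P_2^\top&0&Y_2\end{bmatrix}.$$
This block pattern survives any change of the coordinates $\xi_1$. Partition $K$ in the same way, and put $\theta=(A_{11},B_1,C_1)$ and $c=(A_{12},C_2)$. Empty blocks are allowed.

At $K_*$ the unobservable subspace is the $\xi_2$-space. Hence $Y_{1*}\succ0$, the blocks $Y_{2*}$, $P_{2*}$ and $c_*$ vanish, and $(C_{1*},A_{11*})$ is observable. The closed loop is then block triangular, so $\theta_*$ is stabilizing and $A_{22*}$ is Hurwitz. Since $J(K)=J(\theta)$ whenever $c=0$, the controller $\theta_*$ is stationary and $J(\theta_*)=J(K_*)$.

**Lemma 4:** After a change of the coordinates $\xi_1$ that tends to the identity,
$$\theta\approx\theta_*,\qquad Y_2\approx0,\qquad P_2A_{21}\approx0,\qquad P_2B_2\approx0.$$

*Proof:* Put $\Gamma=G_1X_1^{-1}$, $F=-Y_1^{-1}P_1^\top$ and $\Omega=X_1Y_1$. At $K_*$, the product $\Gamma F$ is the optimal projection of Hyland and Bernstein [22].

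*Step 1: The projection.* The four blocks of $(YX)_{\xi\xi}\approx0$ give
$$F\Gamma\approx I,\qquad FG_2\approx0,\qquad P_2^\top\Gamma\approx0,\qquad P_2^\top G_2\approx-Y_2.\tag{18}$$
The matrix
$$\Psi:=\big(Y_0X_0-(YX)_{xx}\big)^\top=\Gamma\Omega F-G_2P_2^\top$$
is a polynomial function of $M$. Thus (16) yields $\Psi\approx\Psi_*=\Gamma_*\Omega_*F_*$, as well as $X_0\approx X_{0*}$ and $Y_0\approx Y_{0*}$.

By (18), $\Psi\Gamma\approx\Gamma\Omega$ and $F\Psi\approx\Omega F$. Hence $\Gamma\approx\Gamma_*U$ and $F\approx U'F_*$, where $U=\Omega_*F_*\Gamma\Omega^{-1}$ and $U'=\Omega^{-1}F\Gamma_*\Omega_*$ both tend to $I$. Also $U'U\approx F\Gamma\approx I$. Replace $\xi_1$ by $U'^{-1}\xi_1$, which replaces $F$ by $U'^{-1}F$ and $\Gamma$ by $\Gamma U'$. In the new coordinates (18) still holds, and
$$F\approx F_*,\qquad\Gamma\approx\Gamma_*,\qquad\Omega\approx F\Psi\Gamma\approx\Omega_*.$$
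Consequently $G_2P_2^\top\approx0$. Taking traces and using (18) gives $\operatorname{tr}Y_2\approx0$. Since $Y_2\succeq0$, we have $Y_2\approx0$.

*Step 2: The observable part.* Put $\ell=[F,-I,0]$ and $S=FX_0-X_1\Gamma^\top$. The $\xi_1$-rows of $Y$ equal $-Y_1\ell$, and (18) gives $\ell X\approx[S,0,0]$. The last two gradients in (4) therefore give
$$B_1\approx SC^\top,\qquad C_1\approx-B^\top(Y_0\Gamma+P_1).\tag{19}$$
Multiply (2) on the left by $\ell$. Taking the $\xi_1$-columns, or multiplying on the right by $\ell^\top$, and using (19), we obtain respectively
$$A_{11}-FBC_1\approx(FA-B_1C)\Gamma,\tag{20}$$
$$FAS^\top+SA^\top F^\top+FWF^\top-SC^\top CS^\top\approx0.\tag{21}$$
All these relations are exact at $K_*$. Let $A_o$ be the common value of the two sides of (20) there. The $(\xi_1,\xi_1)$ block of (3) reads
$$A_o^\top Y_{1*}+Y_{1*}A_o+C_{1*}^\top C_{1*}=0.$$
The pair $(C_{1*},A_o)$ is observable, since $A_o$ differs from $A_{11*}$ by output injection. Hence $A_o$ is Hurwitz.

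Let $Z=X_1-X_{1*}$, so that $S\approx S_*-Z\Gamma_*^\top$. Subtracting from (21) its value at $K_*$ gives
$$A_oZ+ZA_o^\top=O(\varepsilon+|Z|^2).$$
Since $Z\to0$, it follows that $Z\approx0$. In turn $Y_1=X_1^{-1}\Omega$, $P_1=-F^\top Y_1$ and $S$ are within $O(\varepsilon)$ of their limits. By (19) and (20), so is $\theta$.

*Step 3: The cross terms.* The $(x,\xi_1)$ block of (3) and the second component of $M$ are
$$A^\top P_1+C^\top B_1^\top Y_1+Y_0BC_1+P_1A_{11}+P_2A_{21}=0,$$
$$B_K^\top(YX)_{\xi x}=-B_1^\top Y_1S+B_2^\top P_2^\top X_0+B_2^\top Y_2G_2^\top.$$
Compare each identity with its value at $K_*$, where $P_2=0$ and $Y_2=0$. The first gives $P_2A_{21}\approx0$. The second, together with (16) and $X_{0*}\succ0$, gives $P_2B_2\approx0$. ■

**Lemma 5:** In the coordinates of Lemma 4, $J(K)-J(\theta)\le O(\varepsilon^2)$.

*Proof:* Define $z_1$, $E$ and $D$ as in Section III-A. Put $\mathbf A_1=\mathbf A(\theta)$, $\mathbf C_1=\mathbf C(\theta)$ and $E'=[B_2C,A_{21}]$, so that
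$$\mathbf A=\begin{bmatrix}\mathbf A_1&E\\E'&A_{22}\end{bmatrix},\qquad\mathbf C=[\mathbf C_1,\,D].$$

*Step 1: A cost identity.* Let $d$ be the difference between $z_1$ and the closed-loop state of $\theta$. Then
$$\dot d=\mathbf A_1d+E\xi_2,\quad d(0)=0,\qquad \zeta-\zeta(\theta)=\mathbf C_1d+D\xi_2.$$
In particular $\|d\|=O(|c|)$. Put $\sigma=\|\zeta-\zeta(\theta)\|$. Integrating the time derivative of $\operatorname{tr}\big(z^\top Y\left[\begin{smallmatrix}d\\0\end{smallmatrix}\right]\big)$ over $[0,\infty)$ and using (3) gives
$$\langle\zeta,\mathbf C_1d\rangle=\Big\langle Yz,\begin{bmatrix}E\xi_2\\-E'd\end{bmatrix}\Big\rangle.$$
By (4), $c\cdot\nabla_cJ(K)=2\big\langle Yz,\left[\begin{smallmatrix}E\xi_2\\0\end{smallmatrix}\right]\big\rangle+2\langle\zeta,D\xi_2\rangle$. Since $J(K)-J(\theta)=2\langle\zeta,\zeta-\zeta(\theta)\rangle-\sigma^2$, we get
$$J(K)-J(\theta)=c\cdot\nabla_cJ(K)-2\langle P_2^\top x+Y_2\xi_2,\,E'd\rangle-\sigma^2.$$
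Lemma 4 gives $P_2E'\approx0$ and $Y_2\approx0$. Hence $J(K)-J(\theta)\le O(\varepsilon|c|)-\sigma^2$, and it suffices to prove that $|c|=O(\sigma+\varepsilon)$.

*Step 2: Bounding the coupling.* Suppose instead that $c\ne0$ and $\sigma+\varepsilon=o(|c|)$ along a subsequence. We may assume that $c/|c|\to(\bar A,\bar C)\ne0$. In the limiting equations below, all other quantities are evaluated at $K_*$.

The limit of $d/|c|$ has zero $x$-part, because $\sigma/|c|\to0$ and $Q\succ0$. Its $\xi_1$-part $d_1$ satisfies
$$\dot d_1=A_{11}d_1+\bar A\xi_2,\quad d_1(0)=0,\qquad C_1d_1+\bar C\xi_2=0.$$
In Laplace transforms, $\hat\xi=(sI-A_K)^{-1}B_K(C\hat x+[0,I])$, and the last factor has full row rank as a rational matrix. Thus the cascade with input $y$, state $(d_1,\xi)$ and output $C_1d_1+\bar C\xi_2$ has zero transfer function. Its reachable subspace lies in its unobservable subspace.

This reachable subspace projects onto the $\xi$-space, because $(A_K,B_K)$ is controllable. The projection is injective, because $(C_1,A_{11})$ is observable. The subspace is therefore a graph $d_1=T'\xi_1+T\xi_2$. It is invariant and the output vanishes on it. Applying these two facts to vectors with $\xi_1=0$, and recalling that $A_{12*}=0$, we obtain
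$$\bar A=TA_{22}-A_{11}T,\qquad\bar C=-C_1T.\tag{22}$$
With $\hat T=\left[\begin{smallmatrix}0\\T\end{smallmatrix}\right]$, this says that $E/|c|\to\hat TA_{22}-\mathbf A_1\hat T$ and $D/|c|\to-\mathbf C_1\hat T$.

Let $\mathbf Y$ be the $(z_1,z_1)$ block of $Y$, and let $\Pi=\left[\begin{smallmatrix}P_2\\0\end{smallmatrix}\right]$ be its $(z_1,\xi_2)$ block. Along the sequence, (3) gives
$$\mathbf A_1^\top\Pi+\Pi A_{22}+\mathbf YE+\mathbf C_1^\top D+E'^\top Y_2=0.$$
Divide by $|c|$. The last term tends to zero, and the Sylvester operator acting on $\Pi$ has an invertible limit. At $K_*$ we have $\mathbf A_1^\top\mathbf Y+\mathbf Y\mathbf A_1+\mathbf C_1^\top\mathbf C_1=0$, so the limiting equation is solved by $-\mathbf Y\hat T$. Hence $\Pi/|c|\to-\mathbf Y\hat T$. The lower block of $\Pi$ is zero, so $Y_{1*}T=0$ and $T=0$. By (22), $(\bar A,\bar C)=0$, a contradiction. ■

**Theorem 2:** Fix $B$, $R$, $V$ and $q$. There is a nonzero polynomial in $(A,C,Q,W)$ such that all data that satisfy the standing assumptions and lie outside its zero set are $q$-regular.

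*Proof:* Take the product of the polynomials of Lemma 3 for the orders $1,\dots,q$. If (10) failed at a stationary $K_*$, there would be $K_j\to K_*$ with $J(K_j)-J(K_*)>j\varepsilon^2$. Along a subsequence, Lemma 4 and the stationarity of $\theta_*$ give $J(\theta)-J(\theta_*)=O(\varepsilon^2)$. Lemma 5 then gives $J(K_j)-J(K_*)\le O(\varepsilon^2)$, a contradiction. ■

## IV. ALMOST-GLOBAL CONVERGENCE OF THE GRADIENT FLOW

We now turn to the flow (6). We first identify its invariant sets, then show that paths of finite length cannot escape within them, and finally rule out saddle points.

**Lemma 6:** The covariance $X_{\xi\xi}$ is constant along (6). In particular, a solution that starts in $\mathcal S_\beta$ remains there for as long as it exists.

*Proof:* For $T\in\mathbb R^{q\times q}$, the direction $(TA_K-A_KT,\ TB_K,\ -C_KT)$ is an infinitesimal change of coordinates. It has $\delta\zeta=0$ and $\delta\xi=T\xi$, and the derivative of $J$ along it vanishes. It is therefore orthogonal to $\operatorname{grad}J$ in the metric (5), which means that $\langle\partial_\tau\xi,T\xi\rangle=0$. Since $T$ is arbitrary, $\mathbb E[(\partial_\tau\xi)\xi^\top]=0$, and so $\partial_\tau X_{\xi\xi}=0$. The second claim follows because $J$ is nonincreasing. ■

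**Lemma 7:** Let $K:[0,\tau_1)\to\mathcal S_\beta$, with $\tau_1\le\infty$, be a $C^1$ path of finite length in the metric (5). Then $K(\tau)$ converges to a point of $\mathcal C_q$ as $\tau\to\tau_1$.

*Proof:* Since $\|\delta\xi\|\le\|\Delta\|_K$, the signal $\xi$ converges in $\mathcal H^q$ along the path. Take any $\tau_j\to\tau_1$ and apply Lemma 2 to $K(\tau_j)$. The sequence $\eta_j=\xi_2-N_jx$ is precompact, because $T_j$ is bounded and $N_j\to0$. It also tends to zero weakly and has orthonormal components. This forces $k=0$.

By Lemma 2(i) and the bounds on $T_j^{\pm1}$, a subsequence of $K(\tau_j)$ converges in $\mathcal C_q$. Thus the path has compact closure in $\mathcal C_q$. On that closure (5) is equivalent to the Euclidean metric, so the path has finite Euclidean length and converges. ■

The usual saddle-avoidance argument [23] requires a negative Hessian eigenvalue. The next lemma uses exponential convergence instead.

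**Lemma 8:** The initial controllers in $\mathcal C_q$ from which (6) converges exponentially to a stationary point of $\mathcal C_q$ that is not a local minimizer form a Lebesgue null set.

*Proof:* Put $f=-\operatorname{grad}J$. The stationary set is semialgebraic. Partition it into finitely many connected smooth submanifolds $\mathcal Z$, on each of which the number $n_+$ of positive eigenvalues of $\nabla^2J$ is constant. The Hessian annihilates the tangent spaces of $\mathcal Z$, so $\dim\mathcal Z+n_+\le\dim\mathcal C_q$. In the case of equality, $J$ is constant on $\mathcal Z$ and has positive definite Hessian in the normal directions, so every point of $\mathcal Z$ is a local minimizer. It remains to treat a piece $\mathcal Z$ with strict inequality.

At $\bar K\in\mathcal Z$, the matrix $Df=-\mathcal G^{-1}\nabla^2J$ has real eigenvalues, exactly $n_+$ of which are negative. For $\lambda>0$, let $C^i_\lambda$ be the Banach space of functions $h$ on $[0,\infty)$ whose derivatives up to order $i$ are continuous and $O(e^{-\lambda\tau})$, with the weighted supremum norm. Since $f$ vanishes on $\mathcal Z$, the map
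$$(\bar K,h)\mapsto \frac{dh}{d\tau}-f(\bar K+h)$$
is $C^1$ from a neighborhood of $\mathcal Z\times\{0\}$ in $\mathcal Z\times C^1_\lambda$ to $C^0_\lambda$.

Suppose that $-\lambda$ is not an eigenvalue of $Df(\bar K)$. Then the derivative of this map in $h$ at $(\bar K,0)$, namely $d/d\tau-Df(\bar K)$, is onto and has a kernel of dimension at most $n_+$. By the implicit function theorem, the zeros near $(\bar K,0)$ form a $C^1$ manifold of dimension at most $\dim\mathcal Z+n_+<\dim\mathcal C_q$. Its image under $(\bar K,h)\mapsto\bar K+h(0)$ is null. For each rational $\lambda$, countably many such neighborhoods cover all the admissible points $(\bar K,0)$. Let $\mathcal N$ be the union of the resulting null sets.

Now let $K(\tau)\to\bar K\in\mathcal Z$ exponentially. For a sufficiently small rational $\lambda$, the tails $K(i+\cdot)-\bar K$ tend to zero in $C^1_\lambda$. Hence $K(i)\in\mathcal N$ for some integer $i$. Each time-$i$ map of the flow is a diffeomorphism onto its image, so these initial controllers form a null set. ■

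We can now prove the main result.

**Theorem 3:** Let $(A,B)$ be controllable, $(C,A)$ observable, and $Q,R,W,V\succ0$. Let $q\ge1$.

(i) For every $K(0)\in\mathcal C_q$, the solution of (6) exists and lies in $\mathcal C_q$ for all $\tau\ge0$.

Suppose in addition that the data are $q$-regular, which by Theorem 2 holds outside a proper algebraic set.

(ii) For every $K(0)\in\mathcal C_q$, the solution converges exponentially to a stationary controller $K_\infty\in\mathcal C_q$.

(iii) For almost every $K(0)\in\mathcal K_q$, the limit $K_\infty$ is a local minimizer of $J$. If $q\ge n$, then $J(K_\infty)=J^\star$ for these initial controllers.

*Proof:* Choose $\beta$ with $K(0)\in\mathcal S_\beta$. By Lemma 6, the solution stays in $\mathcal S_\beta$. Its speed $g(\tau)$ in the metric (5) satisfies $dJ/d\tau=-g^2$.

(i) If the maximal existence time $\tau_1$ were finite, the Cauchy–Schwarz inequality would bound the length of the solution by $\sqrt{\tau_1\beta}$. By Lemma 7 the solution would have a limit in $\mathcal C_q$, and could be continued.

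(ii) Let $\gamma=\lim_{\tau\to\infty}J(K(\tau))$ and $\psi=J(K(\tau))-\gamma$. If $\psi$ vanishes at a finite time, the solution is an equilibrium. Otherwise Theorem 1 gives $g^2\ge\mu\psi$ for large $\tau$, and therefore
$$\frac{d\psi}{d\tau}\le-\mu\psi,\qquad -\frac{d\sqrt\psi}{d\tau}=\frac{g^2}{2\sqrt\psi}\ge\frac{\sqrt\mu}{2}\,g.$$
The length remaining after time $\tau$ is at most $2\sqrt{\psi/\mu}=O(e^{-\mu\tau/2})$. Lemma 7 provides a limit $K_\infty\in\mathcal C_q$, which must be an equilibrium. Near $K_\infty$ the metric is equivalent to the Euclidean one, so $|K(\tau)-K_\infty|=O(e^{-\mu\tau/2})$.

(iii) The set $\mathcal K_q\setminus\mathcal C_q$ is null. The first claim thus follows from (ii) and Lemma 8, and the second from Fact 1 and the remark after it. ■

For regular data, part (ii) shows that the closure of each trajectory is a compact, positively invariant subset of the stabilizing set. In particular, the gains stay bounded and the poles stay a positive distance from the imaginary axis. This allows a passage to discrete steps.

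**Corollary 1:** Let $q\ge n$ and let the data be $q$-regular. For almost every $K^0\in\mathcal K_q$ there is $h_0>0$, depending on $K^0$, such that for $0<h<h_0$ the iterates $K^{i+1}=K^i-h\operatorname{grad}J(K^i)$ remain in $\mathcal C_q$ and converge at a geometric rate to a controller of cost $J^\star$.

*Proof:* Take $K^0$ such that the flow converges to a controller $K_\infty$ of cost $J^\star$, and put $\psi=J-J^\star\ge0$. Choose $\rho>0$ so that the closed ball of radius $2\rho$ about $K_\infty$ lies in $\mathcal C_q$ and (10) holds on it. Below, the constants $b_i>0$ are independent of $h$.

For small $h$, a step $K\mapsto K^+$ from the ball of radius $\rho$ satisfies $|K^+-K|\le b_1h|\nabla J(K)|$ and $\psi(K^+)\le\psi(K)-b_2h|\nabla J(K)|^2$. With (10), these give
$$\psi(K^+)\le(1-b_3h)\psi(K),\qquad|K^+-K|\le b_4\big(\sqrt{\psi(K)}-\sqrt{\psi(K^+)}\big).$$
Hence the neighborhood $\{K:|K-K_\infty|+b_4\sqrt{\psi(K)}<\rho\}$ is invariant, and iterates in it converge geometrically to a point with $\psi=0$. The flow enters this neighborhood in finite time. So does the iteration for small $h$, since Euler's method converges uniformly on bounded time intervals. ■

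*Remark 1:* The example of [15] is $1$-regular. By [15, Lemma 1], its only stationary controller with $B_K=1$ is $(A_K,C_K)=(1-2\sqrt2,\,2\sqrt2-3)$. A direct calculation shows that the Hessian in these two variables is positive definite there. Since $J$ depends only on $A_K$ and $B_KC_K$, (10) follows.

*Remark 2:* In Theorem 3(iii), "almost every" cannot in general be improved to "every controllable", for any metric. Take $n=m=q=1$, $p=2$ and any admissible data with $A<0$. Choose $A_K<0$, $C_K=0$, and $B_K\ne0$ with $B_KC=0$. Then $X$ is diagonal and $Y=\operatorname{diag}(Y_{xx},0)$, so this controller is stationary by (4). It lies in $\mathcal C_1$, and it is suboptimal because the optimal LQG controller is nonzero.

## V. CONCLUSION

For LQG problems with positive definite weights and noise intensities, the gradient flow in the metric (5) preserves both controllability and closed-loop stability. For generic data and controllers of at least the plant order, it reaches the global optimum from almost every stabilizing initial controller. For lower orders it reaches a local minimum. The two devices used in [15] for a scalar plant thus have counterparts in every dimension: a conservation law keeps the controller controllable, and gradient dominance from above confines each trajectory to a compact set. Explicit rates, convergence for non-regular data, and implementations that estimate the gradient and the metric from samples are not addressed here.

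## References

[1] B. Hu, K. Zhang, N. Li, M. Mesbahi, M. Fazel, and T. Başar, "Toward a theoretical foundation of policy optimization for learning control policies," *Annual Review of Control, Robotics, and Autonomous Systems*, vol. 6, pp. 123–158, 2023.

[2] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *International Conference on Machine Learning*, 2018, pp. 1467–1476.

[3] H. Mohammadi, A. Zare, M. Soltanolkotabi, and M. R. Jovanović, "Convergence and sample complexity of gradient methods for the model-free linear–quadratic regulator problem," *IEEE Transactions on Automatic Control*, vol. 67, no. 5, pp. 2435–2450, 2022.

[4] K. Zhang, B. Hu, and T. Başar, "Policy optimization for $\mathcal H_2$ linear control with $\mathcal H_\infty$ robustness guarantee: Implicit regularization and global convergence," *SIAM Journal on Control and Optimization*, vol. 59, no. 6, pp. 4081–4109, 2021.

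[5] Y. Tang, Y. Zheng, and N. Li, "Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control," *Mathematical Programming*, vol. 202, pp. 399–444, 2023.

[6] Y. Zheng, Y. Sun, M. Fazel, and N. Li, "Escaping high-order saddles in policy optimization for linear quadratic Gaussian (LQG) control," in *IEEE Conference on Decision and Control*, 2022, pp. 5329–5334.

[7] Y. Zheng, C.-F. Pai, and Y. Tang, "Benign nonconvex landscapes in optimal and robust control, Part I: Global optimality," arXiv:2312.15332, 2023.

[8] Y. Zheng and Y. Tang, "No spurious local minima in full-order linear quadratic Gaussian control," arXiv:2609.32875, 2026.

[9] K. Liu, "Boundary collisions and weak excitation in LQR policy-gradient flows," arXiv:2610.00297, 2026.

[10] S. Kraisler and M. Mesbahi, "Output-feedback synthesis orbit geometry: Quotient manifolds and LQG direct policy optimization," arXiv:2403.17157, 2024.

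[11] J. Umenberger, M. Simchowitz, J. Perdomo, K. Zhang, and R. Tedrake, "Globally convergent policy search for output estimation," *Advances in Neural Information Processing Systems*, vol. 35, 2022.

[12] K. Fallah, L. F. Toso, and J. Anderson, "On the gradient domination of the LQG problem," arXiv:2507.09026, 2025.

[13] T. Sadamoto and T. Tanaka, "Policy gradient method for LQG control via input-output-history representation: Convergence to $O(\epsilon)$-stationary points," arXiv:2510.19141, 2025.

[14] H. Li, X. Li, Y.-H. Ni, and X. Zhang, "Policy optimization in the linear quadratic Gaussian problem: A frequency domain perspective," arXiv:2508.17252, 2025.

[15] D. Keivan, P. Seiler, G. Dullerud, and B. Hu, "A case study on the convergence of direct policy search for linear quadratic Gaussian control," in *American Control Conference*, 2024.

[16] S. Amari, "Natural gradient works efficiently in learning," *Neural Computation*, vol. 10, no. 2, pp. 251–276, 1998.

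[17] J. Martens and I. Sutskever, "Learning recurrent neural networks with Hessian-free optimization," in *International Conference on Machine Learning*, 2011.

[18] D. G. Luenberger, "An introduction to observers," *IEEE Transactions on Automatic Control*, vol. 16, no. 6, pp. 596–602, 1971.

[19] B. Teissier, "The hunting of invariants in the geometry of discriminants," in *Real and Complex Singularities, Oslo 1976*. Sijthoff and Noordhoff, 1977.

[20] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[21] W. Pawłucki, "Le théorème de Puiseux pour une application sous-analytique," *Bulletin of the Polish Academy of Sciences, Mathematics*, vol. 32, pp. 555–560, 1984.

[22] D. C. Hyland and D. S. Bernstein, "The optimal projection equations for fixed-order dynamic compensation," *IEEE Transactions on Automatic Control*, vol. 29, no. 11, pp. 1034–1037, 1984.

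[23] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," in *Conference on Learning Theory*, 2016, pp. 1246–1257.
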